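# Composition Forces Maximal Leakage: The Limits of Secret-Aware Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistic maximal leakage was proposed in the hope that a data holder who must hide one known secret can release more than one who must hide everything, without giving up composition. We determine how much can be gained in this way. We consider every privacy measure, prior-dependent or not, that is unaffected by how the data is represented, composes adaptively, and limits the probability of guessing a uniform $s$-valued secret. We show that each such measure also limits the probability of guessing every other secret. As $s\to\infty$ with a fixed release alphabet, none has a better privacy-utility tradeoff than ordinary maximal leakage. For finite $s$ and any alphabet, a mechanism with budget below $\frac12\log s$ can be post-processed to satisfy maximal leakage with twice the budget and three times the distortion, up to explicit additive terms. The constants $\frac12$, $2$ and $3$ are all optimal. We also find, to within one bit, the least possible cost of publishing a regular statistic correlated with the secret, and we give a closed-form measure that realizes the factor-two saving.

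**Index Terms.** Privacy, maximal leakage, composition, data release, privacy-utility tradeoffs.

## I. Introduction

A data holder often knows exactly which property of its data is sensitive. It is natural to expect this knowledge to be valuable, since information unrelated to the secret seems safe to publish. For a single release under a known prior, this is true. Summary statistic privacy [2] exploits it, but lacks a composition guarantee, and its authors asked how the definition could be altered to provide one [2, §VIII].

Wang, Lin and Fanti [1] then sought a measure that is prior-independent, secret-aware, and well behaved under composition and post-processing. They proposed *statistic maximal leakage* (SML), and asked whether these properties are compatible with meaningful utility. An analysis of SML alone cannot give a negative answer, because a better definition might exist. For instance, one might blame the worst-case prior in SML and look for a composable measure tailored to a realistic prior.

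We therefore study all measures with three properties:

1. *Invariance.* The cost of a mechanism is unchanged if parameters or secret values are renamed, or if the data is given extra fields that the mechanism never reads.
2. *Composition and post-processing.* Costs add under adaptive composition and do not grow under post-processing.
3. *Soundness.* A cost of $\epsilon$ lets the probability of guessing the secret grow by a factor of at most $e^\epsilon$.

The one-time pad [15] shows why these properties are restrictive. Let the secret be $G=(G_1,\dots,G_{k-1})$, uniform on $\mathbb Z_L^{k-1}$, and let $V$ be an independent uniform element of $\mathbb Z_L$. Each of the $k$ releases
$$V,\quad V+G_1,\quad\dots,\quad V+G_{k-1}$$
is a relabeling of the first, and together they reveal $G$. So publishing $V$ must cost at least $\frac{k-1}{k}\log L$, although it says nothing about $G$.

Our main technical result is an attack of this kind for an arbitrary mechanism. The mechanism may be noisy, correlated with the secret, and without algebraic structure. The bound does not depend on the size of its input or output alphabet. Our contributions are the following.

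- *One secret protects all secrets.* Every measure with the three properties bounds the probability of guessing any other randomized function of the data (Thm. 1).
- *Privacy-utility tradeoffs.* For a finely valued secret, maximal leakage is asymptotically the least such measure (Thm. 2). In general, knowing the secret saves at most a factor of 2 in budget and 3 in distortion (Thm. 3), and neither factor can be lowered (Prop. 3).
- *Robustness.* With only non-adaptive composition and a mutual information guarantee, the least measure still ignores the secret in the limit (Thm. 4).
- *Optimal measures.* We determine the least cost of publishing a regular statistic as a function of its dependence on the secret (Thm. 5). We also introduce *Hölder leakage*, which is easy to compute and can be half as large as SML (Prop. 2).

## II. Related Work

### A. Information-Theoretic Measures

*a) Maximal leakage and its variants.* Maximal leakage [3] is the largest multiplicative gain in guessing any randomized function of the data. It composes adaptively [4] and has tunable generalizations [5], [6]. These measures protect all secrets by definition. We derive protection of all secrets from protection of one.

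*b) Measures for a known secret.* The privacy funnel [7], min-entropy leakage [8] applied to the secret, and summary statistic privacy [2] use a prior and do not compose additively in general. SML composes, and is NP-hard to compute [1]. The comparison of SML with maximal leakage in [1, Property 1] concerns that one measure, and leaves a gap equal to the logarithm of the size of the largest secret class. Our bounds do not involve that quantity.

*c) Quantitative information flow.* McIver, Meinicke and Morgan [9] derive a refinement order by closing Bayes risk under program contexts. Later work bounds the leakage of correlated secrets [10], [11] and of composed channels [12]. In the closure arguments, a context may change how the secret is related to the input of the channel. Here every individual release keeps that relation intact.

### B. Indistinguishability-Based Measures

Bai, He, Gu, Kifer and Maeng [13] show that linear composition of Pufferfish privacy requires inequalities like those of differential privacy. Their conditions concern worst-case likelihood ratios, and may use a chosen pairing of datasets.

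The closest work in method is that of Blanc, Pires and Pitassi [14]. They derive differential privacy for individual records from axioms, up to polynomial factors in sample size, by composing relabeled copies of an algorithm. We use the same general strategy. Their theorem needs sublinear composition, and they show that it fails under additive composition. Ours concerns a designated secret, assumes additive composition, and has optimal leading constants.

## III. Notation and Problem Setting

Logarithms are natural and all alphabets are finite. A *model* consists of a set $\mathbf\Theta$, a secret function $\mathfrak g:\mathbf\Theta\to[s]$ with $s\ge2$, and a full-support prior $\mu$ under which $G=\mathfrak g(\Theta)$ is uniform. We write $\mathbf\Theta_g=\mathfrak g^{-1}(g)$, and $\mu_g$ for the law of $\Theta$ given $G=g$.

A mechanism is a kernel $M(y|\theta)$ with output $Y\in\mathbf Y$. We put $\bar M(y|g)=\sum_\theta\mu_g(\theta)M(y|\theta)$. A *statistic* is a random variable $V$ such that $V-\Theta-Y$ is a Markov chain. The probabilities of guessing it before and after the release are
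$$\beta(V)=\max_v\mathbb P(V=v),\qquad \alpha(V|Y)=\max_{\hat V}\mathbb P(\hat V(Y)=V).$$
In particular, $s\,\alpha(G|Y)=\sum_y\max_g\bar M(y|g)$. Maximal leakage [3, Thm. 1] and SML [1, Prop. 1] are given by
$$\mathcal L_{ML}(M)=\sup_V\log\frac{\alpha(V|Y)}{\beta(V)}=\log\sum_y\max_\theta M(y|\theta),$$
$$\Pi(M)=\max_{(\theta_g)\in\prod_g\mathbf\Theta_g}\log\sum_y\max_gM(y|\theta_g).$$

### A. Admissible Measures

Let $(\tilde{\mathbf\Theta},\tilde{\mathfrak g},\tilde\mu)$ be a model with the same $s$. Suppose $\phi:\tilde{\mathbf\Theta}\to\mathbf\Theta$ carries $\tilde\mu$ to $\mu$, and $\mathfrak g\circ\phi=\sigma\circ\tilde{\mathfrak g}$ for a permutation $\sigma$ of $[s]$. We call the mechanism $M(\cdot|\phi(\tilde\theta))$ a *copy* of $M$.

**Definition 1.** A *privacy measure* assigns a cost $\mathcal L(M)\in[0,\infty]$ to each mechanism on each model. It is *admissible* if the following hold.

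- **(A1)** Every copy of $M$ has the same cost as $M$.
- **(A2)** Releasing $Y\sim M_1(\cdot|\theta)$ and then $Z\sim M_{2,Y}(\cdot|\theta)$ costs at most $\mathcal L(M_1)+\max_y\mathcal L(M_{2,y})$.
- **(A3)** Post-processing does not increase the cost.
- **(A4)** $\alpha(G|Y)\le e^{\mathcal L(M)}/s$.

The cost may depend on both $\mathfrak g$ and $\mu$. Nothing is required under priors that make the secret non-uniform. The formulas above show that $\mathcal L_{ML}$ and $\Pi$ are admissible.

### B. Utility

Let $d$ be a pseudometric on $\mathbf\Theta\cup\mathbf Y$ with values in $[0,1]$, such as the total variation distance $D_{\rm TV}$ used in [1]. The distortion of $M$ is $\Delta(M)=\mathbb E\,d(\Theta,Y)$. It is at most the worst-case distortion of [1], so lower bounds on it apply there too.

We also consider a feature $x(\Theta)$ in a Euclidean unit ball, with $\operatorname{Var}x=\mathbb E\|x-\mathbb Ex\|^2>0$. The fraction of its variance explained by the release is
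$$r(M)=\operatorname{Var}(\mathbb E[x|Y])/\operatorname{Var}x.$$

## IV. Limits of Secret-Aware Measures

In §IV-A and §IV-B, $\mathcal L$ is any admissible measure, $M$ is any mechanism, and $\epsilon=\mathcal L(M)<\infty$.

### A. Leakage of Other Secrets

**Theorem 1 (One Secret Protects All).** *For every statistic $V$ and every integer $2\le k\le s$,*
$$\alpha(V|Y)^k\le k\,e^{k\epsilon}\Big(\frac1s+3\beta(V)^{k-1}\Big).\tag{1}$$
*In particular, if $h=-\log\beta(V)$ satisfies $(k-1)h\le\log s$, then*
$$\log\frac{\alpha(V|Y)}{\beta(V)}\le\epsilon+\frac{h+\log4k}{k}.\tag{2}$$

(Proof in App. A and B.) Thus a statistic whose min-entropy stays bounded as $s$ grows receives, in the limit, the same guarantee as the designated secret. Taking $k=2$ shows that publishing any statistic as unpredictable as $G$ costs at least $\frac12\log(s/8)$.

The proof spends one release on locating the data within a small set. That set then acts as a key, and the other $k-1$ releases use it to transmit a codeword for the secret.

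### B. Privacy-Utility Tradeoffs

We first fix the release alphabet and let the secret take many values.

**Theorem 2 (Maximal Leakage Is Asymptotically Least).** *Let $s\ge3$ and $n=|\mathbf Y|\ge2$. There is a mechanism $M'$ with outputs in $\mathbf Y$ such that*
$$\mathcal L_{ML}(M')\le\epsilon,\qquad \mathbb E\,D_{\rm TV}\big(M(\cdot|\Theta),M'(\cdot|\Theta)\big)\le\frac{4\log^2(n^2\log s)}{\log s}.$$

(Proof in App. C.) Since $\mathcal L_{ML}$ is itself admissible, the best tradeoff over all admissible measures differs from that of maximal leakage by $o(1)$, for every bounded loss. This covers the tabular setting of [1], with a fixed number of categories, precision $\tau\to\infty$, and one histogram entry as the secret. There $s=\tau+1$, and by (A3) the output can first be rounded to a net whose size does not depend on $\tau$.

The next result has no dependence on the alphabets.

**Theorem 3 (The Value of Knowing the Secret).** *Let $2\le k\le s$ and $0<\delta\le1$, and put $\eta=\delta+\frac32e^\epsilon s^{-1/k}$. There is a post-processing $M'$ of $M$, with outputs in $\mathbf Y$, such that*
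$$\mathcal L_{ML}(M')\le\frac{k\epsilon+\log(2/\delta)}{k-1},$$
*and, for every pseudometric $d$ and every feature $x$,*
$$\Delta(M')\le3\Delta(M)+\eta,\qquad r(M')\ge r(M)^3-\frac{4\eta}{\operatorname{Var}x}.\tag{3}$$

(Proof in App. D.) For example, suppose $\epsilon\le\frac12\log s-\log(1/\delta)$. Then $M'$ protects every secret under every prior with budget $2\epsilon+\log(2/\delta)$, and its distortion is at most $3\Delta(M)+\frac52\delta$. As $\epsilon/\log s\to0$, the factor on the budget tends to 1.

Theorem 3 is vacuous for a binary secret. For small budgets, a simpler argument covers every $s$.

**Proposition 1 (Small Budgets).** *The mechanism $M'$ that ignores the data and samples from the law of $Y$ satisfies (3) with $\eta=2(e^{2\epsilon}-1)$.*

(Proof in App. D.)

### C. Robustness to Weaker Requirements

One might suspect that these limits come from adaptivity, or from the sensitivity of (A4) to rare events. The next theorem removes both. Its soundness requirement is weaker than (A4), because $I(G;Y)\le\log(s\,\alpha(G|Y))$.

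**Theorem 4 (Mutual Information).** *Suppose $\mathcal L$ satisfies (A1), satisfies (A2) when $M_{2,y}$ does not depend on $y$, and satisfies $\mathcal L(M)\ge I(G;Y)$. If a statistic $V$ takes $L\ge2$ values and $k\ge1$ is an integer with $L^k\le s$, then*
$$I(V;Y)\le\mathcal L(M)+\frac{2\log L+5}{\sqrt k}.$$

(Proof in App. E.) Fix $|\mathbf Y|$, and take $V$ to be the vector $M(\cdot|\Theta)$ rounded to a fine grid. Uniform continuity of entropy gives $\mathcal L(M)\ge I(\Theta;Y)-o(1)$ as $s\to\infty$. The measure $I(\Theta;Y)$ meets the hypotheses of the theorem. So the least measure is again secret-agnostic, and the limiting problem is ordinary rate-distortion theory.

## V. Measures That Attain the Limits

### A. The Cost of Publishing a Statistic

The relation between the secret and the useful information was raised as an open direction in [1, §VII]. We settle it for exact release of regular statistics. Call a nonconstant $V=f(\Theta)$ *regular* if both $V$ and $(G,V)$ are uniform on their supports. Examples include uniform statistics independent of $G$, and pairs $(G,V)$ of linear maps of a uniform vector over a finite field. Let $M_V$ be the mechanism that outputs $V$.

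**Theorem 5 (Least Cost).** *For regular $V$, let*
$$p(V)=\max_{k\in\{1,2,\dots\}}\frac1k\min\big\{H(G),\;kH(V)-H(V|G)\big\}.$$
*Every admissible measure has $\mathcal L(M_V)\ge p(V)-\log2$, and some admissible measure has $\mathcal L(M_V)=p(V)$.*

(Proof in App. F.) The term $k=1$ is $I(G;V)$, the cost of a single release. The other terms are the price of composition.

### B. Hölder Leakage

The measure in Thm. 5 is tailored to $V$. The following one is not.

**Definition 2.** For $\lambda\in[0,1]$, let $Z_\lambda(M)=\sum_y\max_g\|M(y|\cdot)\|_{L^{1/\lambda}(\mu_g)}$. The *Hölder leakage* of $M$ is
$$\Psi(M)=\log s\cdot\min\{\lambda\in[0,1]:Z_\lambda(M)\le s^\lambda\}.$$

Such norms also define Sibson's information (see [5]). Here the order of the norm, rather than its value, serves as the budget.

**Proposition 2.** *Hölder leakage is admissible, and $\Psi\le\mathcal L_{ML}$. For regular $V$,*
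$$\Psi(M_V)=\frac{H(G)\,H(V)}{H(G,V)},$$
*which equals $p(V)$ whenever $H(G,V)/H(V)$ is an integer.*

(Proof in App. G.) Hölder leakage uses the prior, and it can be computed by bisection on $\lambda$. For an independent uniform statistic with $s$ values, it equals $\frac12\log s$, whereas SML and maximal leakage both equal $\log s$.

### C. Tightness

**Proposition 3 (Optimality of the Constants).** *In each case below, there are an admissible measure, a mechanism $M$ of cost $\epsilon$, and a pseudometric with the stated properties. Here $M'$ ranges over all mechanisms with the same release alphabet as $M$.*

*(a) (Budget.) For each $k\ge2$, we can have $\epsilon$ arbitrarily large, $e^\epsilon s^{-1/k}$ arbitrarily small, and $\Delta(M)=0$, while $\Delta(M')\le\frac12$ implies $\mathcal L_{ML}(M')\ge\frac k{k-1}\epsilon-\log2$.*

*(b) (Threshold.) For all $s$ and $B$, we can have $\epsilon=\frac12\log s$ and $\Delta(M)=0$, while $\Delta(M')\le\frac12$ implies $\mathcal L_{ML}(M')>B$.*

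*(c) (Distortion.) For all $s$, $B$ and $\epsilon,\delta>0$, we can have $\Delta(M)=\frac13$, while $\mathcal L_{ML}(M')\le B$ implies $\Delta(M')\ge1-\delta$.*

(Proof in App. H.) The mechanism in (c) publishes one random record of a large table. Two runs of it are almost independent, so one run provides no useful key for the next.

## VI. Conclusion and Discussion

Under invariance and composition, knowing the secret is worth at most constant factors at budgets below $\frac12\log s$. It is worth nothing asymptotically when the secret is finely valued and the release alphabet is fixed. Both statements hold for measures that know the prior, so replacing the worst-case prior of SML does not help.

*a) What a better definition must use.* Suppose $\Theta=(G,U)$ with $U$ independent of $G$, and $U$ is declared public in advance. Conditional maximal leakage [3],
$$\max_u\log\sum_y\max_gM(y|g,u),$$
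satisfies (A2)–(A4) and publishes $U$ at no cost. It violates (A1), because it treats $U$ and $U+G$ differently. Our results show that some such additional structure is necessary for a large gain.

*b) Scope.* Our conclusions concern priors with a uniform secret, and distortion averaged over such a prior. The additive error terms are not optimized. The proof of Thm. 3 uses one round of adaptivity, and we do not know whether that round is necessary.

## Appendix A: The Composition Attack

We use two facts repeatedly.

**Building copies.** Let $\tilde G$ be uniform on $[s]$. Let $(X_i)$ be finitely many $\mathbf\Theta$-valued variables such that, given $\tilde G=g$, each $X_i$ has law $\mu_{\sigma_i(g)}$, where $\sigma_i$ is a permutation. The law of $(\tilde G,(X_i))$, restricted to its support, is a model. Running $M$ on any $X_i$ is a copy of $M$. The dependence among the $X_i$ is unrestricted.

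**Random permutations.** Let $W$ be jointly distributed with $G$, and let $\sigma$ be a uniform permutation. For $g'\ne g$, draw $W'$ from $\mathbb P_{W|G=\sigma(g')}$. Given $\sigma(g)$, its law is
$$\frac1{s-1}\sum_{j\ne\sigma(g)}\mathbb P_{W|G=j}\le\frac s{s-1}\mathbb P_W.\tag{4}$$
Also, for $1\le m\le s$,
$$(s-1)\Big(\frac s{s-1}\Big)^m\le s\Big(1+\frac1{s-1}\Big)^{s-1}\le3s.\tag{5}$$

Now let $W$ be a statistic that determines $G$. For $w$ in its support, let $g(w)$ be the corresponding secret and $\rho_w$ the law of $\Theta$ given $W=w$. Choose $b(w)\in(0,1]$ such that
$$b(w)\rho_w\le\mu_{g(w)}.\tag{6}$$
For a test $\varphi(w,y)\in[0,1]$, put
$$\chi(w)=\mathbb E[\varphi(w,Y)\mid W=w],\qquad\alpha=\mathbb E\chi(W),\qquad\beta=\max_y\mathbb E\varphi(W,y).$$

**Lemma 1.** *Suppose that for each $a\in(0,1]$ there is $\psi_a:\mathbf\Theta\times\mathbf Y\to[0,1]$ with*
$$\sum_\theta\mu_g(\theta)\psi_a(\theta,y)\le a\quad\text{for all }g,y,\tag{7}$$
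$$\mathbb E\psi_a(\Theta,Y)\ge\mathbb E\big[\chi(W)\mathbf 1\{b(W)\le a\}\big].\tag{8}$$
*Then, for admissible $\mathcal L$, $\epsilon=\mathcal L(M)$ and $2\le k\le s$,*
$$\alpha^k\le ke^{k\epsilon}\big(1/s+3\beta^{k-1}\big).$$

*Proof.* Put $m=k-1$.

*Step 1: the codebook.* Draw independent uniform permutations $\sigma_1,\dots,\sigma_m$. Given these, draw $W_{g,t}\sim\mathbb P_{W|G=\sigma_t(g)}$ independently for $g\in[s]$ and $t\in[m]$. We call $(\sigma_t(g),W_{g,t})_{t\le m}$ *row $g$* of the codebook. For each $g$, the variables $W_{g,1},\dots,W_{g,m}$ are i.i.d. with law $\mathbb P_W$. Put $a_g=\min_tb(W_{g,t})$.

*Step 2: the model.* Fix a codebook. Given $\tilde G=g$, draw $X_0\sim\mu_g$. Then do the following independently for each $y\in\mathbf Y$.

Draw a bit $B_y$ that equals 1 with probability $\psi_{a_g}(X_0,y)$. Let $p=\mathbb P(B_y=1\mid\tilde G=g)$, so that $p\le a_g$ by (7). Draw $X_{y,1},\dots,X_{y,m}$ independently, with
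$$X_{y,t}\sim\begin{cases}\rho_{W_{g,t}},&B_y=1,\\[2pt] \dfrac{\mu_{\sigma_t(g)}-p\,\rho_{W_{g,t}}}{1-p},&B_y=0.\end{cases}$$
The second case arises only if $p<1$, and then it is a probability distribution by (6). Given $\tilde G=g$, each $X_{y,t}$ has law exactly $\mu_{\sigma_t(g)}$.

Run $M$ on $X_0$ to obtain $Y_0$. Then run it on $X_{Y_0,1},\dots,X_{Y_0,m}$ to obtain $Y_1,\dots,Y_m$. By (A1) and (A2), this mechanism costs at most $k\epsilon$. By (A4), no attacker guesses $\tilde G$ with probability above $e^{k\epsilon}/s$. This holds for every codebook.

*Step 3: the attacker.* Define
$$F_g(a)=\mathbb E[\psi_a(\Theta,Y)\mid G=g],\qquad R_w(y)=\sum_\theta\rho_w(\theta)M(y|\theta).$$
Given $\tilde G=g$, the event $B_{Y_0}=1$ has probability $F_g(a_g)$. Restricting to it gives, for $\mathbf y=(y_1,\dots,y_m)$,
$$\mathbb P(\mathbf y\mid g)\ge F_g(a_g)\prod_tR_{W_{g,t}}(y_t).$$
Let $\Phi_g(\mathbf y)=\prod_t\varphi(W_{g,t},y_t)\in[0,1]$. The attacker guesses $g$ with probability $\Phi_g/(1+\sum_{g'\ne g}\Phi_{g'})$. These probabilities sum to at most 1. Hence
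$$\frac{e^{k\epsilon}}s\ge\frac1s\sum_gF_g(a_g)\sum_{\mathbf y}\frac{\prod_tR_{W_{g,t}}(y_t)\varphi(W_{g,t},y_t)}{1+\sum_{g'\ne g}\Phi_{g'}(\mathbf y)}.\tag{9}$$

*Step 4: averaging.* We average over the codebook using Jensen's inequality, as in [16]. In the $g$th term, condition on row $g$. This fixes everything except the denominator. For each $g'\ne g$, the variables $W_{g',t}$ remain independent across $t$. By (4) and (5), the denominator has conditional mean at most $1+3s\beta^m$.

Let $W_0,\dots,W_m$ be i.i.d. with law $\mathbb P_W$, and let $F(a)=\frac1s\sum_gF_g(a)=\mathbb E\psi_a(\Theta,Y)$. Then (9) and (8) give
$$\begin{aligned}\frac{e^{k\epsilon}}s(1+3s\beta^m)&\ge\mathbb E\Big[F\big(\min_{t\ge1}b(W_t)\big)\prod_{t=1}^m\chi(W_t)\Big]\\&\ge\mathbb E\Big[\mathbf 1\big\{b(W_0)\le\min_{t\ge1}b(W_t)\big\}\prod_{t=0}^m\chi(W_t)\Big]\ \ge\ \frac{\alpha^k}k.\end{aligned}$$
The last step holds by symmetry, since at least one of the $k$ indices minimizes $b(W_t)$. ∎

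**Remark.** Suppose $\mu$ is uniform on $[s]\times[N]$, the secret is the first coordinate, and each $\psi_a$ takes values in $\{0,1\}$. Then the $X_{y,t}$ are independent given $X_0$, and each kernel $X_0\mapsto X_{y,t}$ is doubly stochastic from $\mathbf\Theta_g$ to $\mathbf\Theta_{\sigma_t(g)}$. By Birkhoff's theorem, these kernels can be realized by independent random bijections, and Step 2 applies to each realization. On such a model, Thm. 3, and Thm. 1 for $V=f(\Theta)$, therefore need (A1) only for bijections of that one model.

## Appendix B: Proof of Theorem 1

Let $\hat V$ be an optimal guess. Apply Lemma 1 with
$$W=(G,V),\qquad b(g,v)=\mathbb P(v|g),\qquad\varphi((g,v),y)=\mathbf 1\{\hat V(y)=v\}.$$
Condition (6) holds because $\mathbb P(v|g)\rho_{(g,v)}(\theta)=\mu_g(\theta)\mathbb P(v|\theta)$. Also $\alpha=\alpha(V|Y)$ and $\beta\le\beta(V)$. Define
$$\psi_a(\theta,y)=\mathbb P\big(V=\hat V(y)\mid\theta\big)\,\mathbf 1\big\{\mathbb P(V=\hat V(y)\mid G=\mathfrak g(\theta))\le a\big\}.$$
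Averaging over $\mu_g$ gives (7). By the Markov chain $V-\Theta-Y$,
$$\mathbb E\psi_a(\Theta,Y)=\mathbb P\big(V=\hat V(Y),\ b(W)\le a\big),$$
which is (8) with equality. This proves (1).

If $(k-1)h\le\log s$, then $1/s\le\beta(V)^{k-1}$. So $\alpha(V|Y)^k\le4ke^{k\epsilon}\beta(V)^{k-1}$, which is (2). ∎

## Appendix C: Proof of Theorem 2

**Lemma 2.** *Let $P$ be a probability vector, and let $q\ge0$ have total mass at least 1. There is a probability vector $P'\le q$ with $D_{\rm TV}(P,P')=\sum_y(P(y)-q(y))^+$.*

*Proof.* Take any probability vector between $\min(P,q)$ and $q$. ∎

Put $h=\log(n^2\log s)>1$. If $h>\log s$, the claimed bound exceeds 1 and a constant mechanism suffices. Otherwise let $k=1+\lfloor\log s/h\rfloor$. Then $2\le k\le s$ and $4k\le8\log s\le e^{2h}$, so
$$\xi:=\frac{h+\log4k}k\le\frac{3h^2}{\log s}.$$

Let $c=1/(n\log s)$. For each $y$, let $q_0(y)$ be the largest $z$ with $\mu\{\theta:M(y|\theta)\ge z\}\ge c$, and put $S_y=\{\theta:M(y|\theta)\ge q_0(y)\}$. Since $\mu\{\theta:M(y|\theta)>q_0(y)\}<c$,
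$$\mathbb E\sum_y\big(M(y|\Theta)-q_0(y)\big)^+\le nc=\frac1{\log s}.$$

Define a statistic by
$$\mathbb P(V=y\mid\theta)=\frac c{n\mu(S_y)}\mathbf 1\{\theta\in S_y\}\le\frac1n,$$
spreading the remaining probability evenly over at least $n/c$ dummy values. Then $\beta(V)=c/n=e^{-h}$. The guess $\hat V=Y$ succeeds with probability at least $\beta(V)\sum_yq_0(y)$. By (2), $\sum_yq_0(y)\le e^{\epsilon+\xi}$.

Choose $q\ge e^{-\xi}q_0$ with total mass $e^\epsilon$, and apply Lemma 2 to each $M(\cdot|\theta)$. The resulting mechanism satisfies $M'(\cdot|\theta)\le q$, so $\mathcal L_{ML}(M')\le\epsilon$. Moreover,
$$(M-q)^+\le(M-q_0)^++(1-e^{-\xi})M.$$
The expected total variation distance is therefore at most $1/\log s+\xi\le4h^2/\log s$. ∎

## Appendix D: Proofs of Theorem 3 and Proposition 1

Let $Y'$ and $Y$ be two independent runs of $M$ on the same $\Theta$. Let $Q$ be their common law, and let $R(y|y')=\mathbb P(Y=y\mid Y'=y')$.

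### A. Proof of Theorem 3

*Step 1: tests on two runs.* For $\varphi:\mathbf Y^2\to[0,1]$, put
$$\alpha_\varphi=\mathbb E\varphi(Y',Y),\qquad\beta_\varphi=\max_y\mathbb E\varphi(Y',y).$$
We claim that
$$\alpha_\varphi^k\le ke^{k\epsilon}\big(1/s+3\beta_\varphi^{k-1}\big).\tag{10}$$

We use the auxiliary variable of slice sampling [17]. Given $(\Theta,Y')$, draw $T$ uniformly from $(0,M(Y'|\Theta)]$, and set
$$A=\{\theta\in\mathbf\Theta_G:M(Y'|\theta)\ge T\},\qquad W=(G,Y',A).$$
The density of $(\Theta,Y',T)$ is $\mu(\theta)\mathbf 1\{0<t\le M(y'|\theta)\}$. So, given $W$, the law of $\Theta$ is $\mu_G$ conditioned on $A$. Thus (6) holds with $b(W)=\mu_G(A)$.

For fixed $g$ and $y$, the sets $\{\theta\in\mathbf\Theta_g:M(y|\theta)\ge t\}$, $t>0$, are nested and include the empty set. Let $\psi_a(\cdot,y)$, on $\mathbf\Theta_g$, be the indicator of the largest one with $\mu_g$-mass at most $a$. Then (7) holds.

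If $b(W)\le a$, this largest set for $(G,Y')$ contains $A$, and hence contains $\Theta$. Since $(\Theta,Y)$ and $(\Theta,Y')$ have the same law, $\mathbb E\psi_a(\Theta,Y)\ge\mathbb P(b(W)\le a)$. This implies (8), and Lemma 1 gives (10).

*Step 2: a dominating vector.* Define $\Lambda\ge1$ by $\Lambda^{k-1}=2e^{k\epsilon}/\delta$. Since $(\frac k{k-1})^{k-1}\ge2$, the AM–GM inequality gives
$$3ke^{k\epsilon}\beta_\varphi^{k-1}=\tfrac32k\delta(\Lambda\beta_\varphi)^{k-1}\le k\delta\Big(\frac{k\Lambda\beta_\varphi}{k-1}\Big)^{k-1}\le(\delta+\Lambda\beta_\varphi)^k.$$
Taking $k$th roots in (10) and using $k^{1/k}\le\frac32$, we get $\alpha_\varphi\le\eta+\Lambda\beta_\varphi$.

Let $q$ range over nonnegative vectors of total mass $\Lambda$. By the minimax theorem,
$$\begin{aligned}\min_q\sum_{y',y}Q(y')\big(R(y|y')-q(y)\big)^+&=\min_q\max_\varphi\sum_{y',y}Q(y')\varphi(y',y)\big(R(y|y')-q(y)\big)\\&=\max_\varphi(\alpha_\varphi-\Lambda\beta_\varphi)\le\eta.\end{aligned}$$
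For a minimizing $q$, Lemma 2 gives a kernel $R'$ with $R'(\cdot|y')\le q$ and
$$\mathbb E\,D_{\rm TV}\big(R(\cdot|Y'),R'(\cdot|Y')\big)\le\eta.\tag{11}$$
Let $M'$ be $M$ followed by $R'$. Then $M'(\cdot|\theta)\le q$, so $\mathcal L_{ML}(M')\le\log\Lambda$, as required.

*Step 3: utility.* Let $M''$ be $M$ followed by $R$. It is realized by a Markov chain $\Theta-Y'-\Theta'-Y''$ in which each adjacent input-output pair has the law of $(\Theta,Y)$. The triangle inequality gives $\Delta(M'')\le3\Delta(M)$.

Let $C:L^2(\mu)\to L^2(Q)$ be conditional expectation given the output, and let $x_0=x-\mathbb Ex$. Then $r(M)\operatorname{Var}x=\langle x_0,C^*Cx_0\rangle$. Along the chain, $\mathbb E[x_0(\Theta)|Y'']=CC^*Cx_0$. Jensen's inequality on the spectrum of $C^*C$ yields
$$r(M'')\operatorname{Var}x=\langle x_0,(C^*C)^3x_0\rangle\ge r(M)^3\operatorname{Var}x.$$

By (11), the joint laws of input and output under $M'$ and $M''$ differ by at most $\eta$ in total variation. The loss $d$ lies in $[0,1]$, and the squared error of an estimate in the unit ball lies in $[0,4]$. This proves (3). ∎

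### B. Proof of Proposition 1

For any mechanism $N$ and secrets $g\ne g'$, (A4) gives
$$1+D_{\rm TV}\big(\bar N(\cdot|g),\bar N(\cdot|g')\big)=\sum_y\max\{\bar N(y|g),\bar N(y|g')\}\le e^{\mathcal L(N)}.\tag{12}$$
Write $Q_g=\bar M(\cdot|g)$, and let $P_g$ be the law of $(Y',Y)$ given $G=g$. By (12) and convexity, $D_{\rm TV}(Q_g,Q)\le e^\epsilon-1$ for all $g$.

Fix $g\ne g'$. Build two copies of $M$ whose inputs are equal when the secret is $g$, and conditionally independent otherwise. Applying (12) to their composition gives $D_{\rm TV}(P_g,Q_{g'}\otimes Q_{g'})\le e^{2\epsilon}-1$. Hence
$$D_{\rm TV}(P_g,Q\otimes Q)\le e^{2\epsilon}-1+2(e^\epsilon-1)\le2(e^{2\epsilon}-1).$$
Averaging over $g$ gives (11) with $R'(\cdot|y')=Q$, and Step 3 applies. ∎

## Appendix E: Proof of Theorem 4

For each $j\in[s]$, divide the circle $\mathbb R/\mathbb Z$ into arcs of lengths $\mathbb P(V=v|G=j)$. Let $\nu_j(u)$ be the label of the arc containing $u$. The codebook $\mathcal C$ consists of independent uniform permutations $\sigma_t$ and independent uniform points $c_{g,t}$ of the circle, for $g\in[s]$ and $t\in[k]$. Row $g$ is $(\sigma_t(g),c_{g,t})_t$. Put
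$$V_{g,t}(u)=\nu_{\sigma_t(g)}(u+c_{g,t}).$$

Given $\mathcal C$ and $\tilde G=g$, draw $U$ uniformly from the circle. Draw $X_1,\dots,X_k$ independently, with $X_t$ distributed as $\Theta$ given $G=\sigma_t(g)$ and $V=V_{g,t}(U)$. After averaging over $U$, each $X_t$ has law $\mu_{\sigma_t(g)}$. Running $M$ on these inputs is a non-adaptive composition of $k$ copies, so
$$\log s-H(\tilde G\mid Y^k,\mathcal C)\le k\mathcal L(M).\tag{13}$$

Define
$$S_g(y^k)=\int_0^1\prod_t\frac{\mathbb P(V=V_{g,t}(u)\mid Y=y_t)}{\mathbb P(V=V_{g,t}(u))}\,du.$$
Since $k\le s$, (4) and (5) show that $\sum_{g'\ne g}S_{g'}(y^k)$ has mean at most $3s$ given row $g$. Given $\tilde G=g$ and row $g$, the outputs are independent of the other rows. We bound entropy by cross-entropy against the distribution proportional to $(S_g)_g$, and then apply Jensen's inequality:
$$H(\tilde G\mid Y^k,\mathcal C)\le\mathbb E\log\frac{\sum_gS_g}{S_{\tilde G}}\le\mathbb E\log\Big(1+\frac{3s}{S_{\tilde G}}\Big).$$

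The endpoints of the arcs in row $\tilde G$ cut the circle into at most $kL$ cells. Let $\ell$ be the length of the cell containing $U$, so that $\mathbb E\log(1/\ell)\le\log(kL)$. Put
$$\iota(v,y)=\log\frac{\mathbb P(v|y)}{\mathbb P(v)},\qquad J=\sum_t\iota(V_{\tilde G,t}(U),Y_t).$$
Then $S_{\tilde G}\ge\ell e^J$, and hence
$$H(\tilde G\mid Y^k,\mathcal C)\le\log(4kL)+\mathbb E(\log s-J)^+.$$

Averaged over the codebook, the $k$ pairs in $J$ are i.i.d. with the law of $(V,Y)$. In particular, $\mathbb EJ=kI(V;Y)\le\log s$, and
$$\mathbb E(\log s-J)^+\le\log s-kI(V;Y)+\sqrt{k\,\mathbb E\iota^2}.$$
Each of the nonnegative variables $-\log\mathbb P(V)$ and $-\log\mathbb P(V|Y)$ exceeds $\log L+z$ with probability at most $e^{-z}$. So $\mathbb P(|\iota|>\log2L+z)\le e^{-z}$, which gives $\sqrt{\mathbb E\iota^2}\le\log2L+\sqrt2$. Substituting into (13),
$$I(V;Y)\le\mathcal L(M)+\frac{\log2L+\sqrt2}{\sqrt k}+\frac{\log(4kL)}k\le\mathcal L(M)+\frac{2\log L+5}{\sqrt k},$$
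where we used $\log k\le\sqrt k$. ∎

## Appendix F: Proof of Theorem 5

Let $V$ take $L$ values. By regularity, $V$ is uniform on $D$ values given any secret, for a single $D\le L$. Thus
$$p(V)=\max_k\frac1k\log\min\{s,L^k/D\}.$$

*Lower bound.* Fix $k$, and draw independent uniform permutations $\sigma_1,\dots,\sigma_k$. Independently for each $(g,t)$, draw a uniform bijection $\pi_{g,t}$ from $[D]$ to the values of $V$ compatible with $\sigma_t(g)$.

Given $\tilde G=g$, draw $U$ uniformly from $[D]$. Draw $X_t$ from the law of $\Theta$ given $G=\sigma_t(g)$ and $V=\pi_{g,t}(U)$. This yields $k$ copies of $M_V$ whose joint output is the word $(\pi_{g,t}(U))_t$. If there are $K$ distinct words, the secret can be guessed with probability at least $K/(sD)$. Hence $e^{k\mathcal L(M_V)}\ge K/D$.

Words with the same $g$ and different $U$ are distinct. Two words with different $g$ agree in each coordinate independently, with probability
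$$\frac1{s(s-1)}\sum_{j\ne j'}\sum_v\mathbb P(v|j)\mathbb P(v|j')=\frac{s/L-1/D}{s-1}\le\frac1L.$$
Write $K$ as the sum, over the $sD$ pairs $(g,u)$, of the reciprocal multiplicity of the corresponding word. Jensen's inequality gives $\mathbb EK\ge sD/(1+sD/L^k)$. Therefore
$$e^{k\mathcal L(M_V)}\ge\tfrac12\min\{s,L^k/D\}.$$
Maximizing over $k$ proves the lower bound.

*Upper bound.* Define
$$Z(M)=\sum_y\max\Big\{\max_\theta M(y|\theta),\;D\max_g\bar M(y|g)\Big\}.$$
Let $j(M)=0$ if $M$ ignores its input. Otherwise, let $j(M)$ be the least integer $j\ge1$ with $Z(M)\le L^j$. Put $\mathcal L(M)=p(V)\,j(M)$. Since $Z(M_V)=L$, we have $\mathcal L(M_V)=p(V)$.

Property (A1) is immediate, and (A3) follows from the triangle inequality. Property (A4) is trivial when $j(M)=0$. When $j(M)=j\ge1$,
$$s\,\alpha(G|Y)\le\min\{s,L^j/D\}\le e^{jp(V)}.$$

For (A2), let $j_1=j(M_1)$ and $j_2=\max_yj(M_{2,y})$. Every mechanism $N$ has $e^{\mathcal L_{ML}(N)}\le L^{j(N)}$. Bounding either factor of $M_1(y|\theta)M_{2,y}(z|\theta)$ by its maximum over $\theta$ shows that the composition satisfies both
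$$Z\le Z(M_1)L^{j_2}\qquad\text{and}\qquad Z\le L^{j_1}\max_yZ(M_{2,y}).$$
If $j_1\ge1$, the first bound gives $Z\le L^{j_1+j_2}$. If $j_1=0<j_2$, the second does, because a mechanism that ignores its input has $Z=D\le L$. If $j_1=j_2=0$, the composition ignores its input. ∎

## Appendix G: Proof of Proposition 2

We have
$$s^{-\lambda}Z_\lambda(M)=\sum_y\max_g\|\mathbf 1_{\mathbf\Theta_g}M(y|\cdot)\|_{L^{1/\lambda}(\mu)}.$$
This is continuous and nonincreasing in $\lambda$, and equals $\alpha(G|Y)\le1$ at $\lambda=1$. So the feasible values of $\lambda$ form a closed interval with right endpoint 1.

Property (A1) is immediate, and (A3) is Minkowski's inequality. For feasible $\lambda$, we have $s\,\alpha(G|Y)=Z_1\le Z_\lambda\le s^\lambda$, which is (A4).

For (A2), let $\lambda_1=\Psi(M_1)/\log s$ and $\lambda_2=\max_y\Psi(M_{2,y})/\log s$. There is nothing to prove if $\lambda_1+\lambda_2\ge1$. Otherwise, Hölder's inequality shows that the composition satisfies
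$$Z_{\lambda_1+\lambda_2}\le\sum_y\max_g\|M_1(y|\cdot)\|_{L^{1/\lambda_1}(\mu_g)}\,Z_{\lambda_2}(M_{2,y})\le s^{\lambda_1+\lambda_2}.$$

The bound $\Psi\le\mathcal L_{ML}$ follows from $Z_\lambda\le Z_0=e^{\mathcal L_{ML}}$.

For regular $V$, we have $Z_\lambda(M_V)=LD^{-\lambda}$. The least feasible $\lambda$ is thus $\log L/\log(sD)=H(V)/H(G,V)$. Finally, $H(G)/k$ decreases in $k$, while $H(V)-H(V|G)/k$ is nondecreasing. They meet at $k=H(G,V)/H(V)$, with common value $\Psi(M_V)$. If this $k$ is an integer, that value is $p(V)$. ∎

## Appendix H: Proof of Proposition 3

*Parts (a) and (b).* Let $\Theta=(G,V)$ be uniform on $[s]\times[L]$. Take $M=M_V$ and the measure of Thm. 5, so that
$$\epsilon=\max_j\frac1j\min\{\log s,(j-1)\log L\}.$$
Let $d$ be the discrete metric on the value of $V$. Then $\Delta(M)=0$. Any $M'$ with $\Delta(M')\le\frac12$ outputs $V$ with probability at least $\frac12$, so $\mathcal L_{ML}(M')\ge\log(L/2)$.

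For (a), take $s=\lfloor L^{k-1/k}\rfloor\ge L^{k-1}$. The terms with $j\le k$ equal $\frac{j-1}j\log L$. Those with $j>k$ are at most $\frac{\log s}{k+1}\le\frac{k-1}k\log L$. Thus $\epsilon=\frac{k-1}k\log L$, and $e^\epsilon s^{-1/k}=(L^{k-1}/s)^{1/k}\to0$ as $L\to\infty$.

For (b), take $L\ge s$ with $\log(L/2)>B$. Then $\epsilon=\frac12\log s$.

*Part (c): the measure.* The following quantity is modeled on the error of a randomness extractor [18]:
$$\kappa(M)=\min_Q\max_g\max_{u:\mathbf\Theta\to[-1,1]}\sum_y\Big|\mathbb E_{\mu_g}\big[u(\Theta)(M(y|\Theta)-Q(y))\big]\Big|,$$
where $Q$ ranges over output distributions. For $\gamma>0$, put
$$\kappa_0=\gamma s^{-1-1/\gamma},\qquad t(M)=\max\Big\{\mathcal L_{ML}(M),\ \log\Big(1+\frac{\kappa(M)}{\kappa_0}\Big)\Big\},\qquad\mathcal L=\gamma t.$$

For (A1), replace $u$ by its conditional expectation given $\phi$ in one direction, and by $u\circ\phi$ in the other. For (A3), pass $Q$ through the post-processing.

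For (A2), let $t_1=t(M_1)$ and $t_2=\max_yt(M_{2,y})$, and choose optimal distributions $Q_1$ and $Q_{2,y}$. Write
$$M_1M_{2,y}-Q_1Q_{2,y}=M_1(M_{2,y}-Q_{2,y})+(M_1-Q_1)Q_{2,y}.$$
Since $|u(\theta)M_1(y|\theta)|\le\max_\theta M_1(y|\theta)$, the composition satisfies
$$\kappa\le e^{t_1}\kappa_0(e^{t_2}-1)+\kappa_0(e^{t_1}-1)=\kappa_0(e^{t_1+t_2}-1).$$
Its maximal leakage is also at most $t_1+t_2$, which proves (A2).

Property (A4) is trivial if $\gamma t\ge\log s$. Otherwise $e^t\le s^{1/\gamma}$, and taking $u=1$ gives
$$s\,\alpha(G|Y)\le1+s\kappa\le1+s\kappa_0te^t\le1+\gamma t\le e^{\gamma t}.$$

*Part (c): the mechanism.* Let $\Theta=(G,x_1,\dots,x_N)$ be uniform on $[s]\times[L]^N$, with $L\ge2$. Let $M$ output $(i,x_i)$ for a uniform index $i$. Then $\mathcal L_{ML}(M)=\log L$.

Take $Q$ uniform, and fix $g$ and $u$. Under $\mu_g$, the functions $u_i=\mathbb E[u|x_i]-\mathbb Eu$ are projections of $u$ onto mutually orthogonal subspaces, so $\sum_i\mathbb Eu_i^2\le1$. The sum defining $\kappa$ equals $\frac1N\sum_i\mathbb E|u_i|$, which is at most $N^{-1/2}$. With $\gamma=\epsilon/\log L$ and $N\ge\kappa_0^{-2}$, we get $t(M)=\log L$ and $\mathcal L(M)=\epsilon$.

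Set $d(\theta,(i,v))=\frac13$ if $x_i=v$, and $1$ otherwise. Put distinct inputs at distance $\frac23$, and likewise distinct outputs. This is a metric, and $\Delta(M)=\frac13$. For any $M'$, the probability that its output $(i,v)$ satisfies $x_i=v$ is at most
$$\sum_{i,v}\frac1L\max_\theta M'((i,v)|\theta)=\frac{e^{\mathcal L_{ML}(M')}}L.$$
If $L\ge e^B/\delta$ and $\mathcal L_{ML}(M')\le B$, it follows that $\Delta(M')\ge1-\delta$. ∎
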